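# Universal Private Compression for High-dimensional Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection can be applied to a dataset before anyone has decided what to learn from it. Differentially private learning from projected data has lacked this property, since its noise is tailored to one loss and one constraint set. We ask how well high-dimensional learning problems can be solved from a private sketch that is published before the problem is chosen, and we answer up to logarithmic factors.

We construct one sketch from which any Lipschitz generalized linear loss, convex or not, can be minimized over any compact subset $\mathcal C$ of the unit ball. The excess empirical risk is $\tilde O(\sqrt{w(\mathcal C)/(\epsilon n)}+(\epsilon n)^{-1/3})$ under $(\epsilon,\delta)$-differential privacy and $\tilde O(w(\mathcal C)/\sqrt{\epsilon n}+(\epsilon n)^{-1/4})$ under $\epsilon$-differential privacy. Here $n$ is the sample size and $w(\mathcal C)$ is the Gaussian width. The ambient dimension does not appear.

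All four terms are optimal, already for the absolute loss and convex $\mathcal C$. The two width-free terms are forced even when $\mathcal C$ is a line segment. The main algorithmic tool is a private counterpart of Gordon's theorem, which achieves accuracy $\alpha$ with $O(1/\alpha^2)$ dimensions instead of $w(\mathcal C)^2/\alpha^2$.

## 1. Introduction

Much of the appeal of random projections lies in their universality. A Gaussian matrix is drawn without reference to any task. By Gordon's theorem (Gordon, 1988), it nevertheless preserves the geometry of any given set of small Gaussian width with high probability. A curator can therefore compress high-dimensional data once and leave the choice of model to later analysts.

Universality matters even more for sensitive data. Under differential privacy every return to the data spends privacy budget, whereas a published sketch can be reused freely. We study such sketches for *Empirical Risk Minimization* (ERM) with generalized linear losses. Given a dataset $D=(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ and a set $\mathcal C\subseteq\mathbb R^d$, the task is to minimize
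$$\mathcal L(\theta;D)=\frac1n\sum_{i=1}^n\ell(\langle\mathbf x_i,\theta\rangle;y_i)$$
over $\theta\in\mathcal C$. This covers linear regression, logistic regression and support vector machines. An output $\tilde\theta\in\mathcal C$ is judged by its excess empirical risk,
$$\mathcal L(\tilde\theta;D)-\min_{\theta\in\mathcal C}\mathcal L(\theta;D).\tag{1}$$
Throughout, we write $N=\epsilon n$.

For a convex problem known in advance, Bassily et al. (2014) showed that the worst-case risk is $\tilde\Theta(\sqrt d/N)$ under $(\epsilon,\delta)$-privacy and $\Theta(d/N)$ under $\epsilon$-privacy. Talwar et al. (2015) improved the first bound using Gaussian width. Kasiviswanathan and Jin (2016) obtained the bounds $\tilde O(\sqrt{w(\mathcal C)/N})$ and $\tilde O((w(\mathcal C)^2/N)^{1/3})$ from randomly projected data alone, and asked what role Gaussian width really plays in private ERM. Their projection is universal. Their private step, however, needs both $\ell$ and $\mathcal C$, and it yields one model.

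**Universal Sketching Problem Formulation.** A *private sketch* consists of a differentially private mechanism $\mathcal M$, which sees only $D$, and a decoder, which maps $(\mathcal M(D),\mathcal C,\ell)$ to a point $\tilde\theta\in\mathcal C$. Its *risk at width $w$* is the supremum of the expectation of (1) over all datasets, all Lipschitz losses, and all compact $\mathcal C$ in the unit ball with $w(\mathcal C)\le w$. As in Gordon's theorem, the pair $(D,\mathcal C)$ is arbitrary but does not depend on the coins of the mechanism.

| Problem setting | $\epsilon$-differential privacy | $(\epsilon,\delta)$-differential privacy |
|---|---|---|
| One convex problem, known in advance (Kasiviswanathan & Jin, 2016) | $\tilde O\big((w^2/N)^{1/3}\big)$ | $\tilde O\big(\sqrt{w/N}\big)$ |
| Universal sketch (Corollary 3.8) | $\tilde O\big(w/\sqrt N+N^{-1/4}\big)$ | $\tilde O\big(\sqrt{w/N}+N^{-1/3}\big)$ |
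| Every universal sketch (Theorem 4.4) | $\tilde\Omega\big(w/\sqrt N+N^{-1/4}\big)$ | $\tilde\Omega\big(\sqrt{w/N}+N^{-1/3}\big)$ |

*Table 1.* Excess risk at width $w\ge1$. All entries are capped at a constant. The lower bounds are for large $d$ and $\delta\le1/n^2$.

**Our Contributions.** Table 1 summarizes the rates. They come from three results.

(a) *Private Compression.* We privately compute a matrix $A$ with $O(1/\alpha^2)$ rows such that $\langle A\mathbf x_i,A\theta\rangle$ approximates $\langle\mathbf x_i,\theta\rangle$ to within $\alpha$ in root mean square, uniformly over $\theta\in\mathcal C$. The mechanism is given only a bound on $w(\mathcal C)$. That bound affects the required sample size and not the target dimension. The idea is to alternate random projections with private removal of large eigenvalues, so that each removal makes a more aggressive projection safe.

(b) *Universal Learning.* From the compressed data we release a synthetic dataset that preserves every Lipschitz generalized linear loss at every $\theta\in\mathcal C$. For width $w$ and error $\alpha$, it suffices that
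$$N=\tilde O\Big(\frac{w+1/\alpha}{\alpha^2}\Big)\ \text{ if }\delta>0,\qquad N=\tilde O\Big(\frac{(w+1/\alpha)^2}{\alpha^2}\Big)\ \text{ if }\delta=0 .$$
For comparison, one random projection followed directly by private multiplicative weights gives $N=\tilde O(w^3/\alpha^5)$. Our mechanism accesses the features only through a random projection.

(c) *Matching Lower Bounds.* No private sketch does better, whatever its format and running time. In particular, once $w\ge N^{1/3}$, the rate $\sqrt{w/N}$ of Kasiviswanathan and Jin is the optimal rate for the much harder universal problem. For smaller widths the risk stops improving. Even one convex problem on a line segment, which can be solved with risk $O(1/N)$ if announced beforehand, forces risk $\tilde\Omega(N^{-1/3})$, or $\tilde\Omega(N^{-1/4})$ if $\delta=0$.

**Other Related Work.** The closest earlier result on solving many problems is due to Ullman (2015). It answers $k$ unconstrained generalized linear problems interactively from $\tilde O(\sqrt{\log|\mathcal X|}\,(\alpha^{-3}+\alpha^{-2}\log k))$ records, for constant $\epsilon$. Here $\mathcal X$ is the data universe, so $\log|\mathcal X|$ grows linearly with $d$. Random projections were used by Blum et al. (2013) to release large-margin halfspace queries, and by Arora et al. (2022) to obtain dimension-free bounds for one unconstrained problem. Backurs et al. (2024) study private data structures for sums of distances and kernels.

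Private synthetic data has been constructed for sparse Lipschitz queries (Donhauser et al., 2023) and by moment matching (Ding et al., 2026; Rosenblatt et al., 2026). He et al. (2023) generate it after one round of private PCA in the ambient space, with error that depends on $d$.

Several ingredients of our proofs have precedents. Treating a covariance matrix one scale at a time goes back to Kamath et al. (2019). Our low-dimensional step combines Maurey's sampling argument (Pisier, 1981) with chaining, which Błasiok et al. (2019) used for query release. The lower bounds use tracing (Dwork et al., 2015) and the grouped datasets of Bun et al. (2014). The segment bound also borrows the extractor viewpoint of McGregor et al. (2010). Like the local-model bound of Dagan and Feldman (2020), it exploits the kink of a nonsmooth loss.

## 2. Preliminaries

**Notation and Data Normalization.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $B_2^d$ for the unit ball. The map $\mathrm{clip}$ is Euclidean projection onto the ball of radius $2$. Records lie in $B_2^d\times[-1,1]$. Constraint sets are nonempty compact subsets of $B_2^d$, and $\epsilon\in(0,1]$.

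The notation $\tilde O$ hides polylogarithmic factors in $n$, $1/\alpha$, $1/\beta$ and, if $\delta>0$, $1/\delta$. It never hides a dependence on $d$. A condition $N\ge\tilde O(X)$ means that $N$ exceeds $X$ times a suitable such factor.

**Definition 1 (Lipschitz Loss).** A loss $\ell:\mathbb R\times[-1,1]\to\mathbb R$ is *Lipschitz* if $|\ell(a;y)-\ell(a';y')|\le|a-a'|+|y-y'|$.

The absolute, hinge, logistic and rescaled squared losses satisfy this on $[-1,1]^2$. They extend to all $a$ by truncating $a$ to $[-1,1]$.

**Definition 2 (Gaussian Width).** For a bounded set $T$, let $w(T)=\mathbb E\sup_{\theta\in T}\langle\theta,\mathbf g\rangle$, where $\mathbf g\sim\mathcal N(0,I)$. Let $\mathrm{rad}(T)=\sup_{\theta\in T}\|\theta\|$.

Width is additive under Minkowski sums and does not increase under orthogonal projections. It also satisfies $w(T\cup-T)\le2w(T)+\mathrm{rad}(T)$.

**Definition 3 (Synthetic Data).** A synthetic dataset is a finitely supported distribution $P$ on $\mathbb R^d\times[-1,1]$. Its features may lie outside the unit ball. Put $\mathcal L(\theta;P)=\mathbb E_P\,\ell(\langle\mathbf x,\theta\rangle;y)$ and
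$$\Delta_{\mathcal C}(D,P)=\sup_{\ell\text{ Lipschitz}}\ \sup_{\theta\in\mathcal C}|\mathcal L(\theta;D)-\mathcal L(\theta;P)|.$$

A minimizer of $\mathcal L(\cdot;P)$ over $\mathcal C$ has excess risk at most $2\Delta_{\mathcal C}(D,P)$. Every point of $\mathcal C$ has excess risk at most $2$.

**Differential Privacy Background.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(D)\in\mathcal R]\le e^\epsilon\Pr[\mathcal M(D')\in\mathcal R]+\delta$ for all events $\mathcal R$ and all $D,D'$ differing in one record. The case $\delta=0$ is $\epsilon$-differential privacy.

We use post-processing, basic adaptive composition and group privacy (Dwork & Roth, 2014). Group privacy says that for datasets differing in $b$ records, the inequality holds with parameters $(b\epsilon,be^{b\epsilon}\delta)$.

## 3. Algorithm for the Universal Setting

We first compress the data privately, and then release a synthetic dataset in the compressed space. The proofs for this section are in Appendix A. We start from the following form of Gordon's theorem.

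**Theorem 3.1 (Liaw et al., 2017).** *Let $\Phi$ have $m$ rows and i.i.d. $\mathcal N(0,1/m)$ entries. For every bounded set $V$ and every $t\ge1$, with probability at least $1-2e^{-t^2}$,*
$$\sup_{\mathbf v\in V}\big|\|\Phi\mathbf v\|-\|\mathbf v\|\big|=O\Big(\frac{w(V)+t\,\mathrm{rad}(V)}{\sqrt m}\Big).$$

**Corollary 3.2.** *There is an absolute constant $K\ge1$ with the following property. Let $S,T$ be origin-symmetric sets of radii at most $r_S,r_T>0$. Suppose that $\gamma=(w(S)/r_S+w(T)/r_T+t)/\sqrt m\le1$. Then with probability at least $1-2e^{-t^2}$,*
$$\sup_{\mathbf s\in S,\,\theta\in T}|\langle\Phi\mathbf s,\Phi\theta\rangle-\langle\mathbf s,\theta\rangle|\le Kr_Sr_T\gamma .$$

Take $S$ to be the ellipsoid of the second moment matrix of the data. If its top eigenvalue is $\rho^2$, then the width of $T$ contributes only $\rho\,w(T)/\sqrt m$ to the error. So data with small eigenvalues can be projected further.

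Conversely, the next lemma shows that smaller eigenvalues can be detected privately in a smaller dimension. Its first part is due to Dwork et al. (2014). Its second part uses the $K$-norm mechanism (Hardt & Talwar, 2010) with the nuclear norm, as in d'Orsi and Novikov (2025).

**Lemma 3.3.** *Let $\mathbf v_1,\dots,\mathbf v_n\in2B_2^m$ and $t\ge1$. The matrix $\frac1n\sum_i\mathbf v_i\mathbf v_i^\top$ has a symmetric $(\epsilon,\delta)$-differentially private estimate whose error in operator norm is, with probability at least $1-2e^{-t^2}$,*

1. *$O\big((\sqrt m+t)\sqrt{\log(2/\delta)}/N\big)$ if $\delta>0$;*
2. *$O\big((m+t^2)/N\big)$ if $\delta=0$.*

Mechanism PEELPROJ alternates between these two observations. Its parameters are $\alpha=2^{-J}$ with integer $J\ge1$, a width bound $W\ge1/\alpha$, and a failure probability $\beta$. Set
$$t=\sqrt{\ln(7Jn/\beta)},\qquad\Lambda=10KJt,\qquad m_0=d,\qquad m_j=\big\lceil(\Lambda W2^{1-j}/\alpha)^2\big\rceil\quad(1\le j\le J).$$

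> **Mechanism 1** PEELPROJ
>
> **Input:** Features $\mathbf x_1,\dots,\mathbf x_n$, accessed only through $\Phi_1\mathbf x_1,\dots,\Phi_1\mathbf x_n$
>
> **Output:** A matrix $A\in\mathbb R^{M\times d}$ with $M=11/\alpha^2$
>
> 1. Let $R_0=I$. For $j=1,\dots,J$:
>    - Draw $\Phi_j\in\mathbb R^{m_j\times m_{j-1}}$ with i.i.d. $\mathcal N(0,1/m_j)$ entries.
>    - Apply Lemma 3.3 with budget $(\epsilon/J,\delta/J)$ to the vectors $\mathrm{clip}(\Phi_jR_{j-1}\mathbf x_i)$.
>    - Let $\Pi_j$ project onto the eigenvectors of the estimate with eigenvalue above $4^{-j}/2$.
>    - Let $R_j=(I-\Pi_j)\Phi_jR_{j-1}$.
> 2. Define $A\mathbf x=(\Pi_j\Phi_jR_{j-1}\mathbf x)_{j=1}^J$, writing block $j$ in an orthonormal basis of the range of $\Pi_j$.
> 3. **Return** $A$, padded with zero rows to $M$ rows. If it has more than $M$ rows, return $0$.

**Proposition 3.4 (Private Compression).** *Mechanism PEELPROJ is $(\epsilon,\delta)$-differentially private. Suppose that $N\ge\tilde O(W/\alpha^2)$ if $\delta>0$, or that $N\ge\tilde O(W^2/\alpha^2)$ if $\delta=0$. Then for every $D$ and every $\mathcal C$ with $w(\mathcal C)\le W$, the following hold with probability at least $1-\beta$. All vectors $A\mathbf x_i$ and $A\theta$, $\theta\in\mathcal C$, have norm at most $2$, and*
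$$\sup_{\theta\in\mathcal C}\Big(\frac1n\sum_{i=1}^n\big(\langle\mathbf x_i,\theta\rangle-\langle A\mathbf x_i,A\theta\rangle\big)^2\Big)^{1/2}\le3\alpha .$$

The order of $M$ is optimal even without privacy. Let the features be spread evenly over $\mathbf e_1,\dots,\mathbf e_k$ and let $\mathcal C=B_2^k$. Any matrix with fewer than $k$ rows annihilates a unit vector of $\mathcal C$, and so has error at least $1/\sqrt k$.

**Releasing the Compressed Data.** We use known query release algorithms as black boxes.

**Theorem 3.5.** *Let $\mathcal Q$ be a finite set of functions from a finite universe $\mathcal X$ to $[-1,1]$, with $|\mathcal Q|,|\mathcal X|\ge2$. Their empirical means can be released with $(\epsilon,\delta)$-differential privacy, and with maximum error at most $\gamma$ with probability $1-\beta$, in each of the following cases.*

1. *(Hardt & Rothblum, 2010; Gupta et al., 2012) $\delta>0$ and $N\ge L\sqrt{\log|\mathcal X|}\,\log|\mathcal Q|/\gamma^2$, where $L$ is polylogarithmic in $1/\delta$, $1/\beta$, $1/\gamma$ and $\log|\mathcal X|$.*
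2. *(Fitzsimons, 2026, Theorem 1.1) $\delta=0$ and $N\ge L\log|\mathcal X|\,\log|\mathcal Q|/\gamma^2$, where $L=O(\log(2/\beta))$.*

The source of Part 2 bounds the expected maximum error. The form above follows by taking coordinatewise medians of $O(\log(2/\beta))$ runs.

We decompose each loss into layers, so that the layers with many possible queries have small range. This saves a factor of $\alpha^{-2}$ over a direct application of Theorem 3.5.

**Lemma 3.6.** *Let $\alpha=2^{-J}$ and $M=11/\alpha^2$. There is an $(\epsilon,\delta)$-differentially private algorithm that maps any dataset $D'$ of $n$ records in $2B_2^M\times[-1,1]$ to a synthetic dataset $Q$ with $\Delta_{2B_2^M}(D',Q)=O(\alpha)$, with probability at least $1-\beta$. It requires $N\ge\tilde O(\alpha^{-3})$ if $\delta>0$, and $N\ge\tilde O(\alpha^{-4})$ if $\delta=0$.*

> **Mechanism 2** UNIVSYNTH
>
> **Input:** A dataset $D$ and parameters $\alpha,W,\beta$
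>
> 1. Compute $A$ by PEELPROJ, with budget $(\epsilon/2,\delta/2)$ and failure probability $\beta/2$.
> 2. With the same budget and failure probability, compute $Q$ by applying Lemma 3.6 to the records $(\mathrm{clip}(A\mathbf x_i),y_i)$.
> 3. **Return** the distribution $P$ of $(A^\top\xi,y)$, where $(\xi,y)\sim Q$.

**Theorem 3.7 (Utility of Mechanism UNIVSYNTH).** *Let $w\ge0$ and $\alpha,\beta\in(0,1/2]$. Suppose that either*

1. *$\delta>0$ and $N\ge\tilde O(w/\alpha^2+1/\alpha^3)$, or*
2. *$\delta=0$ and $N\ge\tilde O(w^2/\alpha^2+1/\alpha^4)$.*

*With suitably set parameters, Mechanism UNIVSYNTH is $(\epsilon,\delta)$-differentially private, and for every $d$, every $D$ and every $\mathcal C\subseteq B_2^d$ with $w(\mathcal C)\le w$,*
$$\Pr[\Delta_{\mathcal C}(D,P)\le\alpha]\ge1-\beta .$$

Publishing one synthetic dataset for each dyadic width removes the need to know $w$.

**Corollary 3.8.** *There is a private sketch whose risk at width $w$, for all $w$ and all $d$, is $\tilde O(\sqrt{w/N}+N^{-1/3})$ if $\delta>0$, and $\tilde O(w/\sqrt N+N^{-1/4})$ if $\delta=0$.*

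Mechanism PEELPROJ takes time polynomial in $n$ and $d$, apart from drawing its data-independent noise when $\delta=0$. The universe and query families in Lemma 3.6 have size $\exp(\tilde O(\alpha^{-2}))$ and depend only on $\alpha$. For $\delta>0$, UNIVSYNTH therefore runs in polynomial time for each fixed $\alpha$, but in exponential time as a function of $1/\alpha^2$. We do not know whether a fully polynomial-time sketch can attain these rates.

## 4. Lower Bounds for the Universal Setting

Fix any private sketch with $0\le\delta\le1/n^2$, and let $\ell(a;y)=|a-y|$. The mechanism may be told both $\ell$ and $w$. We assume that $N$ exceeds a large absolute constant. The proofs for this section are in Appendix B.

**The Hard Datasets.** Let $\omega=\pi\lceil3\sqrt{\ln N}\rceil$, $\tau=1/(20\omega^2)$ and $c_0=1/40000$. For a positive integer $p$, define
$$s_*(p)=\begin{cases}c_0\,p&\text{if }\delta=0,\\ c_0\,\tau\sqrt{p/\ln N}&\text{if }\delta>0,\end{cases}\qquad k(p)=\lceil N/s_*(p)\rceil .$$
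Let $p_0$ be the least $p$ with $k(p)\le p$. Then $p_0\ge\sqrt N$, and
$$p_0=\Theta(\sqrt N)\ \text{ if }\delta=0,\qquad p_0=\Theta(N^{2/3}\ln N)\ \text{ if }\delta>0.\tag{2}$$

Take integers $p\ge p_0$ and $k$ with $k(p)\le k\le p_0$. Put $b=\lfloor1/\epsilon\rfloor$, $s=\lfloor n/(2kb)\rfloor$ and $\kappa=ksb/n$. Then $1\le s\le N/k\le s_*(p)$ and $\kappa\in[1/4,1/2]$.

Draw independent vectors $\mu_j,\mathbf z_{ji}\sim\mathcal N(0,I_p)$ for $j\le k$ and $i\le s$, and set $\mathbf u_{ji}=\mu_j+\tau\mathbf z_{ji}$. The dataset lives in $\mathbb R\times\mathbb R^k\times\mathbb R^p$ and consists of:

- $b$ copies of each record $\big(\tfrac14(0,\mathbf e_j,\mathbf u_{ji}/\sqrt p),\,0\big)$;
- $(1-\kappa)n$ copies of the record $\big((1,\mathbf0,\mathbf0),\,1\big)$.

Let $Y$ be the output of the mechanism after any feature vector outside the unit ball has been replaced by zero. Write $\mu_{-j}$ for all the centers other than $\mu_j$. The first step shows that each center stays hidden, even from someone who knows the others.

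**Lemma 4.1.** *Let $\mathbf v\in B_2^p$ be computed from $(Y,\mu_{-j})$ and independent randomness. Then*
$$\Pr[\langle\mathbf v,\mu_j\rangle>\sqrt p/100]\le\frac2{kN}.$$

A suitable constraint set lets the analyst ask for any signed sum of the centers. Accurate answers for most sign patterns would reveal the individual centers.

**Proposition 4.2.** *For $p\ge p_0$ and $d\ge2p+1$, there are a dataset and a convex set of width at most $\sqrt p$ on which the expected excess risk is $\Omega(1/\sqrt{k(p)})$.*

A problem on a segment reveals only one number, so it needs a different argument. We give the analyst a random direction $\mathbf g$ and one offset for each group. The offsets are biased to be either in phase or out of phase with $\langle\mathbf g,\mu_j\rangle$ at frequency $\omega$. Because the absolute loss has a kink, it distinguishes the two cases at order $\omega^{-2}$. By Lemma 4.1, however, the phases are nearly uniform given the sketch, so the decoder cannot distinguish them.

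**Proposition 4.3.** *For $d\ge2p_0+1$, there are a dataset and a line segment in $B_2^d$ on which the expected excess risk is $\Omega(1/(\sqrt{p_0}\ln N))$.*

**Theorem 4.4.** *Let $w\ge1$ and $d\ge3N^2$. Even when restricted to the absolute loss and convex constraint sets, the risk at width $w$ of every private sketch is*

1. *$\Omega\big(\min\{1,\sqrt{w/N}+N^{-1/3}\}/\ln^2N\big)$ if $0<\delta\le1/n^2$;*
2. *$\Omega\big(\min\{1,w/\sqrt N+N^{-1/4}\}/\ln N\big)$ if $\delta=0$.*

Corollary 3.8 is therefore optimal up to polylogarithmic factors, both for $\delta=0$ and for $1/\mathrm{poly}(n)\le\delta\le1/n^2$.

**Comparison with the Upper Bounds of Kasiviswanathan and Jin (2016).** Their mechanism runs in polynomial time and solves one convex problem. Under $(\epsilon,\delta)$-privacy, our sketch matches its risk up to logarithms for $w\ge N^{1/3}$, without knowing the loss or the set and without convexity. Under $\epsilon$-privacy, our bound is smaller than theirs for $N^{1/8}\ll w\ll N^{1/2}$. For widths polynomially below these thresholds, Theorem 4.4 shows that no universal sketch can match their bounds.

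**Comparison with Bassily et al. (2014) and Talwar et al. (2015).** For the $L_1$-ball known in advance, Talwar et al. obtain risk $\mathrm{polylog}(d,n/\delta)/N$. For a segment known in advance, Bassily et al. obtain $O(1/N)$. Proposition 4.3 shows that postponing the choice of segment raises the sample complexity from $O(1/(\epsilon\alpha))$ to $\tilde\Theta(1/(\epsilon\alpha^3))$, or to $\tilde\Theta(1/(\epsilon\alpha^4))$ if $\delta=0$.

## A. Proofs for Section 3

### Proof of Corollary 3.2

The set $V=S/r_S+T/r_T$ has radius at most $2$ and width $w(S)/r_S+w(T)/r_T$. Since $\gamma\le1$, Theorem 3.1 gives $\big|\|\Phi\mathbf v\|^2-\|\mathbf v\|^2\big|=O(\gamma)$ uniformly on $V$. Apply this to $\mathbf v=\mathbf s/r_S\pm\theta/r_T$ and subtract. ∎

### Proof of Lemma 3.3

Changing one vector changes the matrix by at most $8/n$ in nuclear norm, and hence in Frobenius norm.

For Part 1, apply the Gaussian mechanism to the upper triangle, with standard deviation $\sigma=O(\sqrt{\log(2/\delta)}/N)$, and fill in the lower triangle by symmetry. A symmetric Gaussian matrix of this kind has norm $O(\sigma(\sqrt m+t))$ with the stated probability.

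For Part 2, add $(8/N)Z$, where $Z$ has density proportional to $e^{-\|Z\|_*}$ on symmetric matrices. The triangle inequality gives $\epsilon$-differential privacy. By Weyl's integration formula, the unordered eigenvalues of $Z$ have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-\sum_i|\lambda_i|}$. Given $\lambda_2,\dots,\lambda_m$, the density of $\lambda_1$ is therefore proportional to $|q(\lambda)|e^{-|\lambda|}$, where $q(\lambda)=\prod_{j\ge2}(\lambda-\lambda_j)$. Put $H=\prod_{j\ge2}(m+|\lambda_j|)$.

Let $U$ be uniform on $[-m,m]$. For every real $a$,
$$\mathbb E\ln|U-a|\ge\ln\frac{m+|a|}{3e}.$$
For $|a|\le2m$, this follows from $\mathbb E\ln|U-a|\ge\mathbb E\ln|U|=\ln(m/e)$. For $|a|>2m$, it follows from $|U-a|\ge|a|-m$. By Jensen's inequality,
$$\int|q(\lambda)|e^{-|\lambda|}\,d\lambda\ge2me^{-m}\,\mathbb E|q(U)|\ge2m(3e^2)^{-m}H.$$
On the other hand, $|q(\lambda)|\le H(1+|\lambda|/m)^m\le H2^me^{|\lambda|/2}$. Since $6e^2<e^4$, the conditional density of $\lambda_1$ is at most $e^{4m-|\lambda|/2}/(2m)$. Integrating and taking a union bound over the eigenvalues gives $\Pr[\|Z\|>8m+2t^2]\le2e^{-t^2}$. ∎

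### Proof of Proposition 3.4

*Privacy.* Given the projections and the earlier estimates, the $i$th clipped vector at stage $j$ depends only on $\mathbf x_i$. Privacy follows by composition over the $J$ stages.

*Invariants.* Let $T$ consist of $\mathcal C$, $-\mathcal C$ and the vectors $\pm\mathbf x_i$. Since $W\ge2$,
$$w(T)+1\le2W+2+\sqrt{2\ln(2n)}\le4Wt.$$
Let $T_j=R_jT$ and $\Sigma_j=\frac1n\sum_i(R_j\mathbf x_i)(R_j\mathbf x_i)^\top$. We maintain
$$\mathrm{rad}(T_j)^2\le1+j/J,\qquad w(T_j)\le w(T)+j/J,\qquad\|\Sigma_j\|\le4^{-j}.\tag{3}$$
These hold for $j=0$. Condition on the first $j-1$ stages and assume (3) for $j-1$. The matrix $\Phi_j$ is independent of these stages, and $\sqrt{m_j}\ge\Lambda W2^{1-j}/\alpha\ge2\Lambda W$. Let $E_j=I-\Phi_j^\top\Phi_j$. We use four events.

(i) *Norms.* Apply Corollary 3.2 with both sets equal to $T_{j-1}$ and both radius bounds equal to $2$. Here $\gamma\le5Wt/\sqrt{m_j}\le5t/(2\Lambda)\le1$, so
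$$\big|\|\Phi_j\mathbf v\|^2-\|\mathbf v\|^2\big|\le10Kt/\Lambda=1/J\qquad\text{for all }\mathbf v\in T_{j-1}.\tag{4}$$
In particular $\|\Phi_jR_{j-1}\mathbf x_i\|^2\le2$, so no clipping occurs. The first invariant follows.

(ii) *Inner products.* Let $S$ be the image of the unit ball under $\Sigma_{j-1}^{1/2}$. It has radius at most $r_S=2^{1-j}$ and width at most $\sqrt{\operatorname{tr}\Sigma_{j-1}}\le2$. Hence $w(S)/r_S\le2^j\le W$. Apply Corollary 3.2 to $S$ and $T_{j-1}$, with $r_T=2$ and $\gamma\le4Wt/\sqrt{m_j}\le1$. This gives
$$\sup_{\mathbf v\in T_{j-1}}\|\Sigma_{j-1}^{1/2}E_j\mathbf v\|\le K\cdot2^{1-j}\cdot2\cdot\frac{4Wt}{\sqrt{m_j}}\le\frac\alpha J.\tag{5}$$

(iii) *Width.* We have $w(\Phi_jT_{j-1})=\mathbb E_{\mathbf g}\sup_{\mathbf v\in T_{j-1}}\langle\mathbf v,\Phi_j^\top\mathbf g\rangle$. Its mean over $\Phi_j$ is
$$w(T_{j-1})\,\mathbb E\|\mathbf g\|/\sqrt{m_j}\le w(T_{j-1}).$$
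Because $\mathbb E\|B^\top\mathbf g\|\le\|B\|_F$ for every matrix $B$, this width is a $(2/\sqrt{m_j})$-Lipschitz function of the standard Gaussian matrix $\sqrt{m_j}\Phi_j$. By Gaussian concentration, it exceeds its mean by at most $2\sqrt2\,t/\sqrt{m_j}\le1/J$, except with probability $e^{-t^2}$. Applying $I-\Pi_j$ cannot increase width, so the second invariant follows.

(iv) *Noise.* We have $4^j(\sqrt{m_j}+t)=O(\Lambda W/\alpha^2)$ and $4^j(m_j+t^2)=O(\Lambda^2W^2/\alpha^2)$. By Lemma 3.3 and the assumption on $N$, the estimate at stage $j$ has error at most $4^{-j}/4$.

On the kernel of $\Pi_j$, the true second moment is then at most $4^{-j}/2+4^{-j}/4$ in every unit direction. This gives the third invariant. On the range of $\Pi_j$, it is at least $4^{-j}/4$ in every unit direction. The trace is at most $2$, so $\operatorname{rank}\Pi_j\le8\cdot4^j$.

*Conclusion.* The total failure probability is at most $7Je^{-t^2}\le\beta$. On success, $A$ has at most $8\sum_{j\le J}4^j\le11/\alpha^2$ rows before padding. Splitting each $\Phi_jR_{j-1}\mathbf x$ along the range and kernel of $\Pi_j$ and telescoping gives, for all $\mathbf x$ and $\theta$,
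$$\langle\mathbf x,\theta\rangle-\langle A\mathbf x,A\theta\rangle=\sum_{j=1}^J\langle R_{j-1}\mathbf x,E_jR_{j-1}\theta\rangle+\langle R_J\mathbf x,R_J\theta\rangle.\tag{6}$$
With $\mathbf x=\theta\in T$, (4) and (6) give $\|A\theta\|^2\le2$.

Now take $\mathbf x=\mathbf x_i$ and $\theta\in\mathcal C$. By (5), each term of the sum in (6) has root mean square at most $\alpha/J$ over $i$. The last term has root mean square $\|\Sigma_J^{1/2}R_J\theta\|\le2\alpha$ by (3). The triangle inequality completes the proof. ∎

### Proof of Lemma 3.6

*Reduction to the cube.* Kashin's theorem (see Lyubarskii & Vershynin, 2010) gives an absolute constant $K'$ and a matrix $U\in\mathbb R^{M\times2M}$ with orthonormal rows such that
$$B_2^M\subseteq(K'/\sqrt M)\,U[-1,1]^{2M}.$$
Put $V=(2K'/\sqrt M)U$. By a fixed rule, write each feature vector as $V\mathbf z$ with $\mathbf z\in[-1,1]^{2M}$.

For $\|\phi\|\le2$ we have $\langle V\mathbf z,\phi\rangle=\langle\mathbf z,V^\top\phi\rangle$ and $\|V^\top\phi\|_1=O(1)$. Also, $(a,y)\mapsto\ell(Ra;y)/R$ is Lipschitz for every $R\ge1$. It therefore suffices to release a distribution on pairs $(\mathbf z,y)$ that preserves, to within $O(\alpha)$, the mean of every function
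$$f(\mathbf z,y)=\ell(\langle\mathbf z,\mathbf v\rangle;y),\qquad\|\mathbf v\|_1\le1,\quad\ell\text{ Lipschitz},\quad\ell(0;0)=0.$$
We then map that distribution through $V$. Note that $|f|\le2$.

Round every coordinate of every $(\mathbf z,y)$ to a multiple of $\alpha$. This changes $f$ by at most $2\alpha$ and gives a universe $\mathcal X$ with $\log|\mathcal X|=\tilde O(\alpha^{-2})$.

*Layers.* For $1\le j\le J$, partition $[-1,1]^2$ into squares of side $2^{-j-1}$. On each square, let $\ell_j$ equal the value of $\ell$ at the center, rounded to the nearest multiple of $2^{-j}$. Then $|\ell_j-\ell|\le2^{-j}$, and there are $\exp(O(j4^j))$ possible functions $\ell_j$.

Write $\mathbf v$ as the mean of a random vector taking values in $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_{2M}\}$. Let $\mathbf v_j$ be the average of $k_j=\lceil2\cdot4^j\ln(2J/\alpha)\rceil$ independent copies. Define $f_0=0$ and $f_j(\mathbf z,y)=\ell_j(\langle\mathbf z,\mathbf v_j\rangle;y)$. Let $q_j$ be $f_j-f_{j-1}$ truncated to $[-6\cdot2^{-j},6\cdot2^{-j}]$.

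Let $\mathcal Q_j$ be the set of all functions $q_j$ that can arise, over all $\ell$, all $\mathbf v$ and all samples. There are at most $(4M+1)^{k_j}$ possible vectors $\mathbf v_j$, so $\log|\mathcal Q_j|=\tilde O(4^j)$.

Fix $(\mathbf z,y)$. By Hoeffding's inequality, with probability at least $1-\alpha$ we have $|\langle\mathbf z,\mathbf v_j-\mathbf v\rangle|\le2^{-j}$ for all $j$. In that event $|f_j-f|\le2\cdot2^{-j}$ for $0\le j\le J$. No truncation then occurs, and $\sum_jq_j=f_J$ is within $2\alpha$ of $f$. In every case $|\sum_jq_j-f|\le8$. Hence
$$\Big|f-\sum_{j=1}^J\mathbb Eq_j\Big|\le10\alpha\quad\text{everywhere on }\mathcal X.\tag{7}$$

*Release.* Use Theorem 3.5 to answer each $\mathcal Q_j$ to within $\alpha/J$, with budget $(\epsilon/J,\delta/J)$ and failure probability $\beta/J$. After rescaling the queries to $[-1,1]$, the required accuracy is $\gamma_j=2^j\alpha/(6J)$. Thus
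$$\log|\mathcal Q_j|/\gamma_j^2=\tilde O(\alpha^{-2})\quad\text{for every }j,$$
and the stated bounds on $N$ suffice.

By linear programming, choose a distribution on $\mathcal X$ that minimizes the largest deviation from the released answers. The rounded dataset is a candidate, so the chosen distribution agrees with it to within $2\alpha/J$ on every query. Each $\mathbb Eq_j$ lies in the convex hull of $\mathcal Q_j$. By (7), the two distributions agree to within $22\alpha$ on every $f$. ∎

### Proof of Theorem 3.7

Run UNIVSYNTH with accuracy $\alpha'=\Theta(\alpha)$, a power of $1/2$, and with $W=\max\{w,1/\alpha'\}$. Privacy follows by composition.

With probability at least $1-\beta$, both Proposition 3.4 and Lemma 3.6 succeed. Then $A\theta\in2B_2^M$ for all $\theta\in\mathcal C$, and no $A\mathbf x_i$ is clipped. For every Lipschitz $\ell$,
$$\mathcal L(\theta;P)=\mathcal L(A\theta;Q)=\frac1n\sum_i\ell(\langle A\mathbf x_i,A\theta\rangle;y_i)\pm O(\alpha')=\mathcal L(\theta;D)\pm O(\alpha').$$
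Choose $\alpha'/\alpha$ small enough that the error is at most $\alpha$. ∎

### Proof of Corollary 3.8

We may assume $N\ge1$. Divide the privacy budget equally among the widths $2^i$, $0\le i\le\lceil\log_2n\rceil$. For each width, apply Theorem 3.7 with $\beta=1/(2n)$ and the smallest dyadic $\alpha$ that it permits.

The decoder takes the least $2^i\ge w(\mathcal C)$ and minimizes the loss of the corresponding synthetic dataset over $\mathcal C$. Its expected excess risk is at most $2\alpha+2\beta$. Since $2^i\le\max\{1,2w(\mathcal C)\}$, this gives the claim. If there is no such $i$ or no permitted $\alpha$, the claim follows from the trivial bound $2$. ∎

## B. Proofs for Section 4

**Normalization.** The random instances below violate the unit-ball normalization with probability at most $(N+1)e^{-p/2}$. This requires some $\|\mathbf u_{ji}\|>3\sqrt p$ or, in Proposition 4.3, $\|\mathbf g\|>2$. In the latter case we define the decoder's output to be $0$.

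We compute excess risks on the unmodified instance. They are nonnegative and have second moment $O(1)$. By Cauchy–Schwarz and $p\ge\sqrt N$, discarding the violating instances changes the expected excess risk by $o(1/N)$.

The instances are independent of the coins of the mechanism. A lower bound on average therefore gives a fixed valid pair $(D,\mathcal C)$ with the same bound, up to $o(1/N)$.

### Proof of Lemma 4.1

Suppose first that $\delta=0$. Replacing the $sb$ records of group $j$ by fixed records changes probabilities by a factor of at most $e^{\epsilon sb}\le e^s$. After this replacement, $\mathbf v$ is independent of $\mu_j$. The probability in question is thus at most
$$e^{s-p/20000}\le e^{-p/40000}\le2/(kN).$$

Now let $\delta>0$, and put $q=\sqrt{6\ln N}$. Replacing the $b$ copies of record $(j,i)$ by fixed records makes $\mathbf v$ independent of $\mathbf z_{ji}$. By group privacy,
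$$\Pr[\langle\mathbf v,\mathbf z_{ji}\rangle>q]\le eN^{-3}+eb\delta.$$
Let $\bar{\mathbf z}_j=\frac1s\sum_i\mathbf z_{ji}$. Since $s\le N/k$ and $sb\le n/(2k)$, a union bound gives
$$\Pr[\langle\mathbf v,\bar{\mathbf z}_j\rangle>q]\le\frac e{kN^2}+\frac e{2kN}.$$

The Gaussian vector $\zeta=\bar{\mathbf z}_j-(\tau/s)\mu_j$ is uncorrelated with every $\mathbf u_{ji}$ and independent of the other groups. It is therefore independent of $\mathbf v$. Its covariance is at most $2I$, so $\Pr[\langle\mathbf v,\zeta\rangle<-2q]\le N^{-3}$.

These two events have total probability at most $2/(kN)$. Outside them,
$$\langle\mathbf v,\mu_j\rangle=\frac s\tau\langle\mathbf v,\bar{\mathbf z}_j-\zeta\rangle\le\frac{3qs}\tau\le3\sqrt6\,c_0\sqrt p\le\frac{\sqrt p}{100}.\qquad∎$$

### Proof of Proposition 4.2

Take $k=k(p)$. Draw $\sigma\in\{\pm1\}^k$ uniformly and independently of everything else, and let
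$$\mathcal C_\sigma=\big\{\big(0,\ \sigma/(2\sqrt k),\ \mathbf v/2\big):\|\mathbf v\|\le1\big\}.$$
This is a convex subset of the unit ball of width at most $\sqrt p/2$. At the point indexed by $\mathbf v$, the empirical risk is $1-\kappa+\frac\kappa{8\sqrt k}G(\mathbf v)$, where
$$G(\mathbf v)=\frac1{ks}\sum_{j,i}\Big|1+\sqrt{k/p}\;\sigma_j\langle\mathbf v,\mathbf u_{ji}\rangle\Big|.$$

*The optimum.* Let $\mathbf v^*=-\sum_l\sigma_l\mu_l/(4\sqrt{kp})$. It lies in the unit ball except with probability $e^{-p}$. Each term of $G(\mathbf v^*)$ equals $|1-\chi/4|$, where $\chi=\sigma_j\langle\sum_l\sigma_l\mu_l,\mathbf u_{ji}\rangle/p$. Since $k\le p$,
$$\mathbb E\chi=1,\qquad\mathbb E\chi^2=1+(k+1+\tau^2k)/p\le4.$$
Hence $\mathbb E|1-\chi/4|\le\sqrt3/2$. Using $G(0)=1$ whenever $\mathbf v^*$ is infeasible, we obtain $\mathbb E\min_{\|\mathbf v\|\le1}G(\mathbf v)\le0.87$.

*The decoder.* Let $\hat{\mathbf v}$ index the decoder's output. Dropping the absolute values gives
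$$G(\hat{\mathbf v})\ge1+\frac1{\sqrt{kp}}\sum_j\sigma_j\langle\hat{\mathbf v},\mu_j\rangle-\frac\tau{\sqrt{kp}}\Big\|\sum_j\sigma_j\bar{\mathbf z}_j\Big\|.$$
The subtracted term has expectation at most $\tau$.

Let $\mathbf v_j=\mathbb E[\sigma_j\hat{\mathbf v}\mid Y]$. Bessel's inequality gives $\sum_j\|\mathbf v_j\|^2\le1$, and so $\sum_j\|\mathbf v_j\|\le\sqrt k$. Given $Y$, the pair $(\sigma,\hat{\mathbf v})$ is independent of the centers. Apply Lemma 4.1 to $-\mathbf v_j/\|\mathbf v_j\|$, interpreted as $0$ if $\mathbf v_j=0$, and use Cauchy–Schwarz on the exceptional event:
$$\mathbb E\,\sigma_j\langle\hat{\mathbf v},\mu_j\rangle=\mathbb E\langle\mathbf v_j,\mu_j\rangle\ge-\frac{\sqrt p}{100}\,\mathbb E\|\mathbf v_j\|-\sqrt{\frac{2p}{kN}}.$$
Summing over $j$ gives
$$\mathbb EG(\hat{\mathbf v})\ge1-0.01-\sqrt{2/N}-\tau\ge0.97.$$
The expected excess risk is therefore at least $0.1\kappa/(8\sqrt k)\ge1/(320\sqrt k)$. ∎

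### Proof of Proposition 4.3

Take $k=p=p_0$. Independently of the data, draw $\mathbf g\sim\mathcal N(0,I_p/p)$ and a uniform sign $\sigma$. Put $a_j=\langle\mathbf g,\mu_j\rangle$. Given these, draw $h_1,\dots,h_k\in[-1,1]$ independently, where $h_j$ has density
$$\tfrac12\big(1+\sigma\cos(\omega(a_j+h))\big).\tag{8}$$
This integrates to one because $\omega$ is a multiple of $\pi$.

Let $X\sim\mathcal N(0,1)$, let $H$ be independent of $X$ and uniform on $[-1,1]$, and put $\nu=\mathbb E|X+H|$. The constraint set is $\{\lambda\theta^*:0\le\lambda\le1\}$, where
$$\theta^*=\Big(\frac{\kappa\nu}{16(1-\kappa)\sqrt p},\ \frac{\mathbf h}{4\sqrt p},\ \frac{\mathbf g}4\Big).$$
We have $\|\theta^*\|\le1$ whenever $\|\mathbf g\|\le2$. Direct substitution gives
$$\mathcal L(\lambda\theta^*;D)=1-\kappa+\frac\kappa{16\sqrt p}\,\lambda(F-\nu),\qquad F=\frac1{ks}\sum_{j,i}|h_j+\langle\mathbf g,\mathbf u_{ji}\rangle|.\tag{9}$$

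*Step 1: the slope in (9) is governed by $\sigma$.* Let $\varphi_\sigma(u)=|u|(1+\sigma\cos\omega u)$ and $r=\|\mathbf g\|$. Given $(\mathbf g,\sigma)$, the variables $|a_j+h_j|$ are i.i.d., with mean $\mathbb E_{X,H}\,\varphi_\sigma(rX+H)$ and second moment at most $2(r^2+1)$. Three errors separate $F$ from $\mathbb E_{X,H}\,\varphi_\sigma(X+H)$.

- Replacing each $\mathbf u_{ji}$ by $\mu_j$ changes $F$ by at most $\tau$ in expected absolute value.
- The average of the $|a_j+h_j|$ deviates from its conditional mean by $O(1/\sqrt p)$ in expectation.
- Replacing $r$ by $1$ costs $O(\omega/\sqrt p)$ in expectation. This follows from $|\varphi_\sigma(u)-\varphi_\sigma(u')|\le(2+\omega|u'|)|u-u'|$ and $\mathbb E|r-1|\le\sqrt{2/p}$.

Let $f$ be the density of $X+H$. It is even and smooth, its derivatives decay rapidly, and $f(0)=\frac12\Pr[|X|\le1]>\frac13$. We have $\mathbb E_{X,H}\,\varphi_\sigma(X+H)=\nu-\sigma\Gamma$, where three integrations by parts give
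$$\Gamma=-2\int_0^\infty uf(u)\cos(\omega u)\,du=\frac{2f(0)}{\omega^2}+O(\omega^{-3})\ge\frac1{2\omega^2}.$$
Since $\tau\le\Gamma/10$ and $\omega/\sqrt p=o(\Gamma)$,
$$\mathbb E|F-\nu+\sigma\Gamma|\le\Gamma/8.\tag{10}$$

*Step 2: the decoder cannot learn $\sigma$.* The decoder's input is a function of $(Y,\mathbf g,\mathbf h)$. Fix $\sigma$. Let $\mathcal P_j$ be the law of this triple when $h_1,\dots,h_j$ are drawn from (8) and the remaining offsets are uniform on $[-1,1]$. Then $\mathcal P_k$ is the true law, and $\mathcal P_0$ does not depend on $\sigma$.

In both $\mathcal P_{j-1}$ and $\mathcal P_j$, the offsets other than $h_j$ are generated from $(\mathbf g,\mu_{-j})$ by the same rule. So it suffices to compare the two laws of $(Y,\mathbf g,\mu_{-j},h_j)$. Given the first three components, $h_j$ is uniform under one law. Under the other, it has density $\frac12(1+\sigma\operatorname{Re}(e^{\mathrm i\omega h}\psi))$, where
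$$\psi=\mathbb E\big[e^{\mathrm i\omega\langle\mathbf g,\mu_j\rangle}\mid Y,\mu_{-j},\mathbf g\big].$$
Thus $d_{\rm TV}(\mathcal P_{j-1},\mathcal P_j)\le\frac12\mathbb E|\psi|$.

Let $\mu_j'$ be a fresh sample from the conditional law of $\mu_j$ given $(Y,\mu_{-j})$. Since $\mathbf g$ is independent of $Y$ and the centers,
$$\mathbb E|\psi|^2=\mathbb E\,e^{\mathrm i\omega\langle\mathbf g,\mu_j-\mu_j'\rangle}=\mathbb E\exp\Big(-\frac{\omega^2\|\mu_j-\mu_j'\|^2}{2p}\Big).$$
Marginally, $\mu_j'$ is standard Gaussian, so $\|\mu_j'\|\ge\frac34\sqrt p$ except with probability $e^{-\Omega(p)}$. Lemma 4.1 applies to $\mathbf v=\mu_j'/\|\mu_j'\|$. Hence, except with probability $2/(kN)+e^{-\Omega(p)}$,
$$\|\mu_j-\mu_j'\|\ge\|\mu_j'\|-\langle\mathbf v,\mu_j\rangle\ge\sqrt p/2.$$
It follows that
$$\mathbb E|\psi|^2\le\frac2{kN}+e^{-\Omega(p)}+e^{-\omega^2/8}\le\frac4{kN}.$$
Summing over $j$ gives $d_{\rm TV}(\mathcal P_0,\mathcal P_k)\le\sqrt{k/N}$, which is $o(1)$ by (2). So the laws of the decoder's input under the two signs are at total variation distance $o(1)$.

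*Step 3: the excess risk.* Let $\hat\lambda\theta^*$ be the decoder's output, and put $\lambda_\sigma=(1+\sigma)/2$. Step 2 gives $\mathbb E|\hat\lambda-\lambda_\sigma|\ge\frac12-o(1)$. Moreover,
$$(\hat\lambda-\lambda_\sigma)(F-\nu)\ge\Gamma|\hat\lambda-\lambda_\sigma|-|F-\nu+\sigma\Gamma|.$$
By (10), the right side has expectation at least $\Gamma/4$. By (9), comparison with the feasible point $\lambda_\sigma\theta^*$ shows that the expected excess risk is at least
$$\frac{\kappa\Gamma}{64\sqrt p}=\Omega\Big(\frac1{\sqrt{p_0}\,\ln N}\Big).\qquad∎$$

### Proof of Theorem 4.4

A segment in the unit ball has width less than $1$. Proposition 4.3 and (2) therefore give the lower bounds
$$\Omega(N^{-1/3}/\ln^{3/2}N)\ \text{ if }\delta>0,\qquad\Omega(N^{-1/4}/\ln N)\ \text{ if }\delta=0.$$

If $w^2<p_0$, these already imply the theorem. Indeed, in that case $\sqrt{w/N}=O(N^{-1/3}\ln^{1/4}N)$ for $\delta>0$, and $w/\sqrt N=O(N^{-1/4})$ for $\delta=0$.

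If $w^2\ge p_0$, apply Proposition 4.2 with $p=\lfloor\min\{w^2,N^2\}\rfloor$. It gives the lower bound $\Omega(\min\{1,\sqrt{s_*(p)/N}\})$. This is $\Omega(\min\{1,\sqrt{w/N}\}/\ln^{3/4}N)$ for $\delta>0$, and $\Omega(\min\{1,w/\sqrt N\})$ for $\delta=0$. Taking the larger of this bound and the segment bound completes the proof. ∎
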